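# Dense Associative Memory for Point Clouds: Exact Capacity in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity guarantees for dense associative memories (DAMs) in Wasserstein space rely on a high ambient dimension and on queries that start in a ball isolating their target. We determine the capacity in a regime where neither is available. The patterns are $N$ clouds of $n$ uniform points on the torus of dimension $d\in\{2,3\}$. A query moves every point by Gaussian noise of size $\sigma$, far larger than the point spacing. At low temperature, the target dominates the energy up to $\log N\sim\alpha_d\sigma^{-d}$ and no further, where
$$\alpha_2=\frac{e^{-\gamma-1/2}}{2\pi},\qquad \alpha_3=\frac{8\sqrt2}{75\pi^{5/2}},$$
and $\gamma$ is Euler's constant. We also find how the threshold depends on temperature and outliers, and prove that particle retrieval converges below it. No retrieval rule can enlarge $\alpha_d$ by more than a factor $3.5$. The proof establishes the linearization ansatz for random matching on exponentially rare events, and gives the exact lower-tail rate of the matching cost at intermediate scales.

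## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy by descending an energy (Hopfield, 1982). Sharply nonlinear energies can hold exponentially many vectors (Krotov and Hopfield, 2016; Demircigil et al., 2017; Ramsauer et al., 2021). Lucibello and Mézard (2024) computed the exact exponent for random vectors.

Tankala and Balasubramanian (2025) carried the log-sum-exp energy to Wasserstein space. They proved a capacity exponential in $d$ for Gaussian patterns, and listed point clouds and particle-based retrieval as open directions. Mustafi and Mukherjee (2026) obtained a capacity exponential in $d$ for point clouds under a Sinkhorn energy. Both analyses surround the patterns by disjoint balls and start the query inside one of them.

Planar and spatial point clouds fall outside this theory. Their dimension is fixed, and the large parameter is the number $n$ of points. Once the noise exceeds the spacing $n^{-1/d}$, a query is about as far from its target as the nearest competing pattern is. This raises the following question:

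> *How many point clouds can a Wasserstein memory tell apart when noise has erased the identity of every point?*

We answer it for uniform random clouds in dimensions two and three. Up to logarithmic factors, the results cover the whole range $n^{-1/d}\ll\sigma\ll1$. The **contributions** are as follows.

1. **Asymptotics of the energy.** We compute the signal from the target and the interference from an unrelated pattern. This gives an explicit lower tail for the random matching cost (Theorem 1).
2. **Exact storage capacity.** We find the threshold for $\log N$, including its constant, as a function of temperature (Theorem 2). It is within a constant factor of the information-theoretic limit (Proposition 1).
3. **Effect of outliers.** Suppose that only a fraction $\rho$ of the query comes from the target. In space, the threshold is multiplied by $\rho^3$. In the plane, its order drops from $\sigma^{-2}$ to $\sigma^{-2\rho}$ (Theorems 2 and 3).
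4. **Retrieval guarantees.** Below the threshold, two particle updates recover the cloud to superpolynomial accuracy, and the iterates converge to a locally unique fixed point (Theorem 4).

**Notation and definitions.** Throughout, $d\in\{2,3\}$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|\cdot|$ and uniform measure $\mathfrak m$. A *cloud* is an element $y\in\mathbb T^n$, and $\mu_y=\frac1n\sum_i\delta_{y_i}$ is its empirical measure. A *uniform cloud* has law $\mathfrak m^{\otimes n}$. We write $W_p$ for the $p$-Wasserstein distance and
$$F(x,y)=nW_2^2(\mu_x,\mu_y)=\min_\pi\sum_{i=1}^n|x_{\pi(i)}-y_i|^2$$
for the matching cost, where $\pi$ ranges over permutations. Its mean for two independent uniform clouds is $\bar F_n$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

## 2 Energy Functional on Point Clouds

For patterns $X_j=\mu_{y^j}$ and a query $\xi=\mu_x$, the energy and weights of Tankala and Balasubramanian (2025) are
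$$E(\xi)=-\frac1\beta\log\sum_{j=1}^Ne^{-\beta W_2^2(X_j,\xi)},\qquad w_j=\frac{e^{-\beta W_2^2(X_j,\xi)}}{\sum_le^{-\beta W_2^2(X_l,\xi)}}.$$
Their retrieval map $\Phi$ averages optimal transport maps. On clouds it becomes a particle update. Match $x$ optimally to each $y^j$, and let $v_i^j\in\mathbb R^d$ be a shortest vector from $x_i$ to its partner, with ties broken arbitrarily. Then
$$\Phi(x)_i=x_i+\sum_{j=1}^Nw_jv_i^j .\tag{1}$$
We allow $\beta=\infty$, in which case the weights are uniform on the nearest patterns.

**Assumption 1 (Patterns and query).** The clouds $y^1,\dots,y^N$, with $N\ge2$, are independent and uniform. Fix $\rho\in(0,1]$. Independently for each $i$, with probability $\rho$ the point $x_i$ is $y_i^1$ plus $\mathcal N(0,\sigma^2I_d)$ noise, and otherwise it is a fresh uniform point. The noise level satisfies
$$\sigma\to0,\qquad n\sigma^d/(\log n)^K\to\infty\ \text{ for every }K.\tag{2}$$

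The energy at the query is a competition between one signal term and $N-1$ interference terms. Both have the same leading order $\bar F_n$, so the outcome depends on the corrections. These are given by the following table, where $c_0$ is a constant of the square torus defined in (20).

| | signal $\Gamma(\sigma,\rho)$ | interference $J(\theta)$ |
|---|---|---|
| $d=2$ | $\frac{\rho}{2\pi}(\log\sigma^{-2}+c_0)$ | $\frac1{2\pi}(\log\theta+\gamma-\frac12+c_0)$ |
| $d=3$ | $\frac{2\rho}{(2\pi)^{3/2}\sigma}$ | $\frac{5}{12\pi}\sqrt{2\theta}$ |

**Theorem 1 (Signal and interference).** *Under Assumption 1, the following hold.*

1. *If $d=3$ or $\rho=1$, then*
$$F(x,y^1)=\bar F_n-\Gamma(\sigma,\rho)+o_{\mathbb P}(\sigma^{2-d}).$$
*If $d=2$ and $\rho<1$, the same holds with error $O_{\mathbb P}(1)$.*
2. *If $\Theta^{-1/2}$ satisfies (2) in place of $\sigma$, then*
$$-\Theta^{-1}\log\mathbb E\big[e^{-\Theta F(x,y^2)}\mid x\big]=\bar F_n-J(\Theta)+o_{\mathbb P}(\Theta^{d/2-1}).$$
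3. *Let $u\to\infty$. Then*
$$-\log\mathbb P\big(F(x,y^2)\le\bar F_n-u\mid x\big)=(1+o_{\mathbb P}(1))\begin{cases}\frac1{2\pi}e^{2\pi u-\gamma-1/2-c_0},&d=2,\\[2pt] \frac{32\pi^2}{75}u^3,&d=3,\end{cases}$$
*provided that the rate on the right is $o(n/(\log n)^K)$ for every $K$.*

**Remark 1.** Caracciolo et al. (2014) proposed replacing $F$ by a squared $H^{-1}$ norm $Q$. Capacity is decided by patterns of probability about $1/N$, so we need this replacement to be accurate on exponentially rare events. The main step is Lemma 3. Among evenly spread clouds, an exchangeable change of measure with entropy $H$ moves the mean of $F-Q$ by at most $H^{1-2/d}(H/n)^{1/15}$, up to logarithms. The signal has size $H^{1-2/d}$ with $H=\sigma^{-d}$. The value of $\bar F_n$ is never needed.

## 3 DAM on Point Clouds: Storage and Retrieval

### 3.1 Storage Capacity

The relevant scale of inverse temperatures is $\beta=bn\sigma^{-2}$. If $d=3$ or $\rho=1$, the function
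$$\psi(b)=b\,\sigma^{d-2}\big(\Gamma(\sigma,\rho)-J(b\sigma^{-2})\big)$$
does not depend on $\sigma$. It is strictly concave, and we call its maximizer $b_*$.

| | $\psi(b)$ | $b_*$ | $\psi(b_*)$ |
|---|---|---|---|
| $d=2,\ \rho=1$ | $\frac b{2\pi}(\frac12-\gamma-\log b)$ | $e^{-\gamma-1/2}$ | $\frac{e^{-\gamma-1/2}}{2\pi}\approx0.0542$ |
| $d=3$ | $\frac{2\rho b}{(2\pi)^{3/2}}-\frac{5\sqrt2}{12\pi}b^{3/2}$ | $\frac{16\rho^2}{25\pi}$ | $\frac{8\sqrt2\rho^3}{75\pi^{5/2}}\approx0.00862\rho^3$ |

**Theorem 2 (Exact capacity).** *Suppose that Assumption 1 holds with $d=3$ or $\rho=1$. Let $\beta=bn\sigma^{-2}$ for a fixed $b\in(0,\infty]$, and let $\sigma^d\log N\to\alpha\in[0,\infty)$. Put*
$$\alpha_c(b)=\psi(\min\{b,b_*\}).$$
*There is $c>0$ such that the following hold with high probability.*

1. *If $\alpha<\alpha_c(b)$, then $w_1(\xi)\ge1-e^{-c\sigma^{-d}}$.*
2. *If $\alpha>\alpha_c(b)$, then $w_1(\xi)\le e^{-c\sigma^{-d}}$.*
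3. *If $\alpha>\psi(b_*)$, then another pattern is strictly closer to $\xi$ than $X_1$ is. For $b=\infty$, the dynamics stops at a wrong pattern.*

In the plane, outliers change the order of the capacity.

**Theorem 3 (Planar outliers).** *Suppose that Assumption 1 holds with $d=2$ and $\rho<1$, and let $\beta=\infty$. If $\sigma^{2\rho}\log N\to0$, then $\Phi(\xi)=X_1$ with high probability. If $\sigma^{2\rho}\log N\to\infty$, then $\Phi(\xi)$ is another pattern with high probability.*

The next bound applies to every method.

**Proposition 1.** *In Assumption 1, choose the target uniformly among the $N$ patterns. If*
$$\liminf\sigma^d\log N>\zeta(1+d/2)(4\pi)^{-d/2},$$
*where $\zeta$ is the Riemann zeta function, then every rule based on $(\xi,X_1,\dots,X_N)$ identifies the target with probability tending to zero.*

**Remark 2.** The constants in Proposition 1 are approximately $0.131$ and $0.0301$. For $\rho=1$, the Wasserstein memory therefore attains at least $41\%$ of the best possible exponent in the plane, and at least $28\%$ in space. At $\beta=\infty$ it does so without knowing $\sigma$.

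### 3.2 Retrieval Guarantees

Below the threshold, the dynamics removes essentially all of the noise.

**Theorem 4 (Retrieval).** *In the setting of Theorem 2, let $\alpha<\alpha_c(b)$ and fix $K>0$. There is $c>0$ such that the following hold with high probability.*

1. *$W_2(\Phi(\xi),X_1)\le e^{-c\sigma^{-d}}W_2(\xi,X_1)$.*
2. *The map $\Phi$ has a fixed point $X_1^*$ with $W_2(X_1^*,X_1)\le n^{-K}$. It attracts every $n$-point cloud within distance $\frac16W_2(\xi,X_1)$ of $X_1$.*
3. *$W_2(\Phi^k(\xi),X_1^*)\le2^{-k}n^{-K}$ for all $k\ge2$.*

**Remark 3.** For $0<\alpha<\alpha_c(b)$, the proofs give
$$W_2(\xi,X_1)\big/\min_{j\ge2}W_2(X_j,X_1)\to1$$
in probability. Disjoint balls of equal radius around the patterns can thus reach only about halfway from $X_1$ to the query. A separation argument based on such balls cannot prove Theorem 4.

## 4 Conclusion

We determined the capacity of the Wasserstein DAM for random planar and spatial clouds under noise that destroys point correspondences. The results concern a fixed, hence typical, pattern and the uniform law on the torus. For finite $\beta$, the converse concerns the weights at the query, and we do not follow later iterates above the threshold. Other sampling densities, dimensions $d\ge4$, and the exact information-theoretic constant remain open here.

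## A Appendix

### A.1 Related Work

The closest memory models are those of Tankala and Balasubramanian (2025) and Mustafi and Mukherjee (2026). Balasubramanian and Shi (2026) obtain capacity laws on manifolds for a compactly supported kernel, where interference comes from pairwise collisions. With fixed weights, (1) is the free-support barycenter update of Cuturi and Doucet (2014). Our passage from a Laplace transform to a threshold follows the random energy argument of Lucibello and Mézard (2024).

Ajtai, Komlós and Tusnády (1984) found the order of the planar matching cost. Ambrosio, Stra and Trevisan (2019) proved the leading constant predicted by Caracciolo et al. (2014), using heat smoothing and the Dacorogna–Moser flow, as we do. Feng and Mordant (2026) study typical fluctuations on the torus in dimensions two to four. Kunisky and Niles-Weed (2022) study recovery of a planted permutation, which requires smaller noise than (2). To our knowledge, the planted cost and the tail rates in Theorem 1 are new.

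Several ingredients have earlier sources. Lemma 1 is an estimate of the kind provided by the regularity theory of Goldman, Huesmann and Otto (2021), and we give a direct proof. Lemma 3 combines Lindeberg replacement with the entropy-increment idea of correlation rounding (Raghavendra and Tan, 2012). The M-convexity of assignment costs is classical (Murota, 2003), and the tangent bound in Lemma 4 is related to entropic independence (Anari et al., 2022). Bounds of the form (17) appear in Han and Niles-Weed (2024). Theorem 4 uses the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

### A.2 Preliminary Results

Put $r=n^{-1/d}$ and $t=r^2$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le C(\log n)^CB$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Such failures contribute negligibly to expectations of polynomially bounded quantities, and we omit those terms.

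A probability measure $\nu$ is *regular* if $W_\infty(\nu,\mathfrak m)\lesssim r$. A cloud is regular if its empirical measure is. In each statement, the constants in the conclusion depend only on those in the hypotheses.

Let $e_k(z)=e^{2\pi ik\cdot z}$, $\lambda_k=4\pi^2|k|^2$ and $P_\tau=e^{\tau\Delta}$. Sums over $k$ run over $\mathbb Z^d\setminus\{0\}$. The smoothed Green function $G_\tau=\sum_ke^{-\tau\lambda_k}\lambda_k^{-1}e_k$ satisfies the standard bounds
$$|\nabla^pG_\tau(z)|\le C(\sqrt\tau+|z|)^{2-d-p},\qquad p=1,2,\quad 0\le\tau\le1.$$
Hence, for $t\le\tau\le1$,
$$\|\nabla^2G_{t/2}\|_1\lesssim1,\qquad\|\nabla G_t\|_\infty\lesssim nr,\qquad\|\nabla G_\tau\|_2^2\lesssim\tau^{1-d/2}.\tag{3}$$
Coupling a regular $\nu$ with $\mathfrak m$ also gives
$$\|\nabla G_t*\nu\|_\infty\lesssim r,\qquad\big\||\nabla G_t|^2*\nu\big\|_\infty\lesssim nr^2.\tag{4}$$

The resolvent $K_R=(1-R^2\Delta)^{-1}=\int_0^\infty e^{-\tau}P_{R^2\tau}\,d\tau$ is convolution with a probability density, and $\|\nabla K_Rf\|_\infty\le C\|f\|_\infty/R$.

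Let $\eta_\ell$ be a standard mollifier supported in the ball of radius $\ell$. If $W_\infty(\nu,\mathfrak m)\le\ell$, then $\|\eta_\ell*\nu-1\|_\infty\le CW_\infty(\nu,\mathfrak m)/\ell$. If continuous positive densities satisfy $f-f'=\operatorname{div}V$, the flow of Dacorogna and Moser (1990), applied after mollification, gives
$$W_\infty(f,f')\le\|V\|_\infty/\min(f\wedge f').\tag{5}$$

Finally, with $Z=n(\mu_y-\mu_x)$ and $z_k=n^{-1/2}\langle e_k,Z\rangle$, define the linearized cost
$$Q(x,y)=\frac1n\langle G_t*Z,Z\rangle=\sum_k\frac{e^{-t\lambda_k}}{\lambda_k}|z_k|^2 .$$

We establish four facts:

1. Regular clouds are matched by short edges (Lemma 1).
2. Sampling preserves regularity (Lemma 2).
3. On regular clouds, $F-Q$ is insensitive to changes of measure (Lemma 3).
4. The Gibbs measure of the matching cost produces regular clouds (Lemma 4).

**Lemma 1.** *Suppose that $W_\infty(\mu,\mathfrak m)$ and $W_\infty(\nu,\mathfrak m)$ are at most $\ell\in(0,1/4]$. Then every $W_2$-optimal plan moves points by at most $C\ell\log^3(1/\ell)$. There are optimal dual potentials with Lipschitz constant at most this quantity.*

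*Proof.* Write $f^*(p)=\max_{e\in\mathbb R^d}\{-f(p+e)-|e|^2/2\}$. Kantorovich duality gives a periodic $\phi=\phi^{**}$ such that every optimal plan is supported on
$$\mathcal C=\{(z,p):\phi(z)+\phi^*(p)+|z-p|^2/2=0\}.$$
Let $M=\max_{\mathcal C}|z-p|$. Wherever $\phi$ or $\phi^*$ is differentiable, its gradient is a displacement in $\mathcal C$. Both functions are therefore $M$-Lipschitz. Put $L=\log(1/\ell)$. We may assume $M\ge\ell$.

*Step 1: a mean value inequality.* Let $R\ge M$ and $h=K_R\phi$, which is $C^2$ and $M$-Lipschitz. Put $\Omega_c=\{\phi-h\ge c\}$. By gluing, take random points $(z',z,p,p')$ with $(z,p)\in\mathcal C$, with $z'$ and $p'$ uniform, and with $|z-z'|,|p-p'|\le\ell$. Let $z''=p'+e$ attain the maximum defining $h^*(p')$. Then $p'=z''+\nabla h(z'')$ and $I+\nabla^2h(z'')\succeq0$. Moreover,
$$(\phi-h)(z'')\ge(h^*-\phi^*)(p')\ge(h^*-\phi^*)(p)-2\ell M\ge(\phi-h)(z')-4\ell M.$$
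Thus $z'\in\Omega_{c+4\ell M}$ implies $z''\in\Omega_c$. At such a point,
$$\det(I+\nabla^2h)\le e^{\Delta h}\le e^{-c/R^2}.$$
The area formula gives $\mathfrak m(\Omega_{c+4\ell M})\le e^{-c/R^2}\mathfrak m(\Omega_c)$, and so
$$\mathfrak m(\Omega_{4q\ell M})\le e^{-2q(q-1)\ell M/R^2},\qquad q\in\mathbb N.$$
If $\max(\phi-h)\ge(4q+2)\ell M$, this set contains a ball of radius $\ell$. It follows that $\max(\phi-h)\le CR\sqrt{\ell ML}$. The argument also applies to $\phi^*$. With $\delta=C\sqrt{\ell L/M}$, we obtain
$$\phi-K_R\phi\le\delta MR,\qquad\phi^*-K_R\phi^*\le\delta MR\qquad(R\ge M).\tag{6}$$

*Step 2: the smoothed gradient.* Let $g=\phi+\phi^*$. Then $0\le g\le M^2/2$. Evaluating $g$ at the midpoint of a longest pair in $\mathcal C$ gives $\max g\ge M^2/4$. By (6),
$$\|\phi-K_R\phi\|_\infty\le\delta MR+M^2/2.$$
The identity $K_R-K_{2R}=3K_{2R}(1-K_R)$ now yields
$$\|\nabla(K_R-K_{2R})\phi\|_\infty\le C(\delta M+M^2/R).$$
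Sum over dyadic scales until the scale is at least one. At the last scale, use $\|\nabla f\|_\infty\le C\|\Delta f\|_\infty$. This gives
$$\|\nabla K_R\phi\|_\infty\le C(\delta ML+M^2/R).$$

*Step 3: conclusion.* Take $R=TM$ and $R'=T^3M$, where $T\ge1$. The function $u=K_R\phi-\phi+\delta MR$ is nonnegative and $2M$-Lipschitz. It satisfies
$$K_{R'}u=\delta MR+R^2K_R\Delta K_{R'}\phi\le(\delta T+C/T)M^2.$$
For each $z$, we have $g(z)=\phi(z)-\phi(z+e)-|e|^2/2$ for some $|e|\le M$. Therefore
$$g(z)\le\tfrac12\|\nabla K_R\phi\|_\infty^2+u(z+e)\le\tfrac12\|\nabla K_R\phi\|_\infty^2+\frac{M^2}{10}+\frac C{M^d}\int_{B_{2M}(z)}u.$$
The last step compares $u(z+e)$ with its average over a ball of radius $M/20$. By (6), $g\le K_{R'}g+2\delta MR'$. Combining these estimates gives
$$\tfrac14\le\tfrac1{10}+C(\delta L+1/T)^2+C\delta T^3+C/T.$$
For a large fixed $T$, this forces $\delta L\ge c$. Hence $M\le C\ell L^3$. ∎

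We record some consequences. For regular $x,y,y'$, duality gives
$$|F(x,y)-F(x,y')|\lesssim nr\,W_1(\mu_y,\mu_{y'}).\tag{7}$$
The same bound holds for $Q$, by (4) and the identity $Q-Q'=n^{-1}\langle G_t*(Z+Z'),Z-Z'\rangle$.

Let $D_i$ be the shortest vector from the partner of $y_i$ to $y_i$. Then $\nabla_{y_i}F=2D_i$ for almost every $y$. Taylor's formula gives, for smooth $u$,
$$\sum_i\nabla u(y_i)\cdot D_i=\langle u,Z\rangle+\langle\nabla^2u,S\rangle,\qquad S=\sum_i\int_0^1(1-\tau)\,D_i\otimes D_i\,\delta_{y_i-\tau D_i}\,d\tau.\tag{8}$$
For regular $x$ and $y$, Lemma 1 shows that $|S|$ gives mass $\tilde O(r^2)$ to each ball of radius $r$. Thus
$$\max_i|D_i|\lesssim r,\qquad\|P_{t/2}S\|_\infty\lesssim nr^2.\tag{9}$$

**Lemma 2.** *Let $\nu$ be regular. Suppose that a random cloud $y$ satisfies*
$$\mathbb E\exp\sum_i\phi(y_i)\le\exp\Big(n\int(e^\phi-1)\,d\nu\Big)\tag{10}$$
*for all continuous $\phi$. Then w.o.p. $y$ is regular, and so is every cloud obtained from it by moving one point.*

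*Proof.* Choose $\ell=C(W_\infty(\nu,\mathfrak m)+r\log n)$, with $C$ large enough that $\eta_\ell*\nu\ge3/4$. By (10), Bernstein's inequality holds:
$$|\langle\phi,\mu_y-\nu\rangle|\le C\Big(\sqrt{u\langle\phi^2,\nu\rangle/n}+u\|\phi\|_\infty/n\Big)$$
with probability at least $1-2e^{-u}$. Take $u=(\log n)^{3/2}$. Apply this to the translates of $\eta_\ell$ and of the components of $\nabla G_0*\eta_\ell$, over a grid of polynomial size. The latter kernel is bounded by $C(\ell+|z|)^{1-d}$. Since $n\ell^d\ge\log^2n$, w.o.p.
$$\|\eta_\ell*(\mu_y-\nu)\|_\infty=o(1),\qquad\|\nabla G_0*\eta_\ell*(\mu_y-\nu)\|_\infty\lesssim r.$$
Moving one point changes $\langle\phi,\mu_y\rangle$ by at most $2\|\phi\|_\infty/n$, which preserves both bounds. By (5), $W_\infty(\eta_\ell*\mu_y,\eta_\ell*\nu)\lesssim r$. Mollification moves each measure by at most $\ell$. ∎

In particular, a uniform cloud is regular w.o.p.

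**Lemma 3 (Comparison).** *Let $x$ be regular and let $y'$ be a uniform cloud. Let $y$ be an exchangeable random cloud that is regular w.o.p. Suppose that its law has relative entropy at most $H\in[1,n]$ with respect to $\mathfrak m^{\otimes n}$. Then*
$$\big|\mathbb E(F-Q)(x,y)-\mathbb E(F-Q)(x,y')\big|\lesssim H^{1-2/d}(H/n)^{1/15}.$$

*Proof.* Take $y'$ independent of $y$, suppress $x$, and define
$$y^{[a]}=(y_1,\dots,y_a,y'_{a+1},\dots,y'_n).$$
Given $\mu_y$, the first $a$ points are a sample without replacement. By Maclaurin's inequality, (10) holds conditionally with $\nu=\frac an\mu_y+(1-\frac an)\mathfrak m$. So w.o.p. all $y^{[a]}$ and their one-point modifications are regular.

*Step 1: entropy increments.* For $0\le a<n$, let $f_a$ be the conditional density of $y_{a+1}$ given $y_{\le a}$. It depends symmetrically on $y_{\le a}$. Put $h_a=\mathbb E\,\mathrm{KL}(f_a\|1)$. Exchangeability gives $\mathbb E[f_a\mid y_{\le a-1}]=f_{a-1}$, so
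$$h_a-h_{a-1}=\mathbb E\,\mathrm{KL}(f_a\|f_{a-1})\ge0.$$
The chain rule gives $\sum_ah_a\le H$, and therefore $\sum_{a\ge1}(n-a)(h_a-h_{a-1})\le H$. By monotonicity and Cauchy–Schwarz, for $1\le m\le n$,
$$h_{n-m}\le H/m,\qquad\sum_a\sqrt{h_a}\le\sqrt{nH},\qquad\sum_{a\ge1}\sqrt{h_a-h_{a-1}}\lesssim\sqrt H.\tag{11}$$

*Step 2: cost increments.* Let $\varphi_a(z)$ be the average of $F(y_{\le a},z,y'_{>a+1})$ over $y'$. By (9) and Markov's inequality, $\|\nabla\varphi_a\|_\infty\lesssim r$ w.o.p. Put $u_a=G_t*(f_a-1)$, so that $-\Delta u_a=P_t(f_a-1)$. Define
$$A_a=\mathbb E\int\nabla u_a\cdot\nabla\varphi_a\,d\mathfrak m,\qquad B_a=\frac2n\,\mathbb E\langle u_a,Z(y^{[a]})\rangle .$$
Since $\|\varphi_a-P_t\varphi_a\|_\infty\lesssim r^2$ w.o.p., Pinsker's inequality gives
$$\mathbb EF(y^{[a+1]})-\mathbb EF(y^{[a]})=\mathbb E\langle f_a-1,\varphi_a\rangle=A_a+\tilde O(r^2\sqrt{h_a}).\tag{12}$$
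Expanding the quadratic form and using $\int G_t=0$ gives the exact identity
$$\mathbb EQ(y^{[a+1]})-\mathbb EQ(y^{[a]})=B_a.\tag{13}$$

*Step 3: relating the increments.* Apply (8) to $u_a$ and $y^{[a]}$, multiply by $2/n$, and take expectations. By (3) and (9), w.o.p.
$$\langle\nabla^2u_a,S\rangle=\big\langle\nabla^2G_{t/2}*(f_a-1),P_{t/2}S\big\rangle\lesssim nr^2\|f_a-1\|_1.$$
The right side of (8) thus becomes $B_a+\tilde O(r^2\sqrt{h_a})$.

On the left side, each $i>a$ contributes $A_a/n$. By exchangeability, the indices $i\le a$ contribute equally. In the term $i=a$, replace $u_a$ by $u_{a-1}$, which does not depend on $y_a$. We have
$$2\,\mathbb E[\nabla u_{a-1}(y_a)\cdot D_a]=\mathbb E\int\nabla u_{a-1}\cdot\nabla\varphi_{a-1}\,f_{a-1}\,d\mathfrak m .$$
Replacing $f_{a-1}$ by $1$ turns this into $A_{a-1}$. The two replacement errors are controlled by
$$U_a=\mathbb E|\nabla(u_a-u_{a-1})(y_a)|,\qquad V_a=\mathbb E\int|\nabla u_a|\,|f_a-1|\,d\mathfrak m.$$
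With $U_0=V_{-1}=A_{-1}=0$, we obtain
$$\frac{n-a}nA_a+\frac anA_{a-1}=B_a+\tilde O\big(r^2\sqrt{h_a}+rU_a+rV_{a-1}\big).\tag{14}$$

*Step 4: summing the errors.* For densities $f,f'$, put $\mathsf h=\|\sqrt f-\sqrt{f'}\|_2$. Then $\mathsf h^2$ is at most the relative entropy in either order. From $|f-f'|\le2\sqrt f\,|\sqrt f-\sqrt{f'}|+(\sqrt f-\sqrt{f'})^2$, we get
$$\int|\phi|\,|f-f'|\le2\mathsf h\|\phi\|_{L^2(f)}+\mathsf h^2\|\phi\|_\infty.\tag{15}$$
For $U_a$, take $f=f_a$, $f'=f_{a-1}$ and $\phi=\nabla G_t(y_a-\cdot)$. By (4) and exchangeability,
$$\mathbb E\|\phi\|^2_{L^2(f_a)}=\mathbb E|\nabla G_t(y_a-y_{a+1})|^2\lesssim nr^2.$$
Hence
$$U_a\lesssim r\sqrt n\sqrt{h_a-h_{a-1}}+nr(h_a-h_{a-1}).$$

For $V_a$, take $f=1$, $f'=f_a$ and $\phi=\nabla u_a$. We have
$$\nabla u_a=\mathbb E\Big[\frac1{n-a}\sum_{i>a}\nabla G_t(\cdot-y_i)\,\Big|\,y_{\le a}\Big]=\frac n{n-a}\,\mathbb E\big[\nabla G_t*(\mu_y-\mu_{y^{[a]}})\mid y_{\le a}\big].$$
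The first expression, Jensen's inequality and the variance bound for sampling without replacement give
$$\mathbb E\|\nabla u_a\|_2^2\le\mathbb E\|\nabla G_t*\mu_y\|_2^2+\frac{\|\nabla G_t\|_2^2}{n-a}\lesssim\frac{nr^2}{n-a}.$$
The second expression and (4) give $\|\nabla u_a\|_\infty\lesssim nr/(n-a)$ w.o.p. Hence
$$V_a\lesssim r\sqrt{\frac{nh_a}{n-a}}+\frac{nrh_a}{n-a}.$$

By (11) and Cauchy–Schwarz, the errors in (12) and (14), summed over $a\le n-m$, are $\tilde O(\mathcal E)$, where
$$\mathcal E=r^2\sqrt{nH}+nr^2H/m.$$
The left sides of (14) sum to
$$\frac{n+1}n\sum_{a<n-m}A_a+\frac mnA_{n-m}.$$
Each $|A_a|$ is $\tilde O(r^2\sqrt n)$, and then (14) gives $|B_{n-m}|\lesssim\mathcal E$. Therefore $\sum_{a<n-m}(A_a-B_a)\lesssim\mathcal E$. By (12) and (13),
$$\big|\mathbb E(F-Q)(y^{[n-m]})-\mathbb E(F-Q)(y')\big|\lesssim\mathcal E.$$

*Step 5: the last $m$ points.* Let $\nu$ and $\nu'$ be the empirical measures of the last $m$ points of $y$ and $y'$. With $\tau=m^{-2/d}$, the dual formula for $W_1$ gives
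$$W_1(\nu,\mu_y)\le C\sqrt\tau+\|\nabla G_\tau*(\nu-\mu_y)\|_2.$$
By (3) and the sampling variance bound, its expectation is $\tilde O(m^{-1/d})$. The same holds for $W_1(\nu',\mathfrak m)$, while $W_1(\mu_y,\mathfrak m)\lesssim r$ w.o.p. By (7), passing from $y^{[n-m]}$ to $y$ changes the means of $F$ and $Q$ by $\tilde O(rm^{1-1/d})$.

The total error is, up to logarithms,
$$n^{1-2/d}\Big(\sqrt{H/n}+H/m+(m/n)^{1-1/d}\Big).$$
Take $m=\lceil n(H/n)^{d/(2d-1)}\rceil$. This gives $(H/n)^{1/3}$ for $d=2$. For $d=3$ it gives $n^{1/3}(H/n)^{2/5}=H^{1/3}(H/n)^{1/15}$. ∎

The next lemma uses the following result of Brändén and Huh (2020, Theorems 3.14 and 2.30). A function $c$ on $\{\mathbf a\in\mathbb N^L:\sum_la_l=n\}$ is *M-convex* if, whenever $a_l>a_l'$, there is $l'$ with $a_{l'}<a'_{l'}$ and
$$c(\mathbf a)+c(\mathbf a')\ge c(\mathbf a-\mathbf e_l+\mathbf e_{l'})+c(\mathbf a'+\mathbf e_l-\mathbf e_{l'}).$$
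For such $c$ and every $\theta\ge0$, the polynomial
$$p(w)=\sum_{\mathbf a}e^{-\theta c(\mathbf a)}\,w^{\mathbf a}/\mathbf a!$$
is log-concave on the positive orthant.

**Lemma 4.** *Let $x$ be regular, and let $\Theta^{-1/2}$ satisfy (2). Let $\mathbb P_\theta$ be the law on clouds $y$ with density proportional to $e^{-\theta F(x,y)}$. Uniformly over $0\le\theta\le\Theta$, the cloud $y$ is regular w.o.p. under $\mathbb P_\theta$.*

*Proof.* Let $\nu_\theta$ be the law of $y_1$. We first prove (10) with $\nu=\nu_\theta$.

Restrict the points of $y$ to a finite grid, and let $c(\mathbf a)$ be the matching cost for occupation numbers $\mathbf a$. Take optimal assignments $\pi,\pi'$ of the $x_i$ to grid sites for $\mathbf a,\mathbf a'$. Draw an edge $\pi(i)\to\pi'(i)$ for every $i$. Out-degree minus in-degree at site $l$ equals $a_l-a'_l$. If this is positive, a directed trail leads from $l$ to a site $l'$ where it is negative. Exchanging $\pi$ and $\pi'$ along the trail preserves their total cost, which proves M-convexity. Log-concavity gives
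$$\log p(w)-\log p(\mathbf 1)\le\langle\nabla\log p(\mathbf 1),w-\mathbf 1\rangle.$$
With $w=e^\phi$, this is (10) on the grid. Since $F$ is continuous, refining the grid proves (10) for $\mathbb P_\theta$.

By Lemma 2, it remains to show that $\nu_\theta$ is regular. Put $s=2\theta$. Integration by parts gives, for smooth $\Psi$ on $\mathbb T^n$,
$$\mathbb E_\theta\mathcal A\Psi=0,\qquad\mathcal A=\sum_i\big(\Delta_{y_i}-sD_i\cdot\nabla_{y_i}\big).\tag{16}$$
Take $\Psi=\sum_iu(y_i)$ and use (8). For $s>0$ and $K=K_{1/\sqrt s}$, this yields the distributional identity
$$\nu_\theta=K\mu_x-n^{-1}\operatorname{div}\operatorname{div}K\,\mathbb E_\theta S.$$

Let $\ell=C_1(W_\infty(\mu_x,\mathfrak m)+r)$ and $\eta=\eta_{\ell/4}$. Choose $C_1\ge8$ so that $\eta*\mu_x\ge3/4$. Suppose that $W_\infty(\nu_\theta,\mathfrak m)\le\ell$. Lemmas 1 and 2 then give
$$\|\eta*\mathbb E_\theta S\|_\infty\lesssim nr^2,\qquad\|\nabla\eta*\mathbb E_\theta S\|_\infty\lesssim nr.$$
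The field $V=n^{-1}\operatorname{div}K(\eta*\mathbb E_\theta S)$ therefore satisfies
$$\|V\|_\infty\lesssim\sqrt s\,r^2,\qquad\|\operatorname{div}V\|_\infty\lesssim\sqrt s\,r.$$
By (2), $\sqrt\Theta\,r$ tends to zero faster than every negative power of $\log n$. For large $n$, these two norms are thus at most $\ell/16$ and $1/4$. By (5),
$$W_\infty\big(\eta*\nu_\theta,K(\eta*\mu_x)\big)\le\ell/8.$$
Convolution does not increase the $W_\infty$ distance to $\mathfrak m$. Hence
$$W_\infty(\nu_\theta,\mathfrak m)\le\ell/4+\ell/8+\ell/8=\ell/2.$$
The positive densities $\nu_\theta$ vary continuously in the supremum norm. By (5), $W_\infty(\nu_\theta,\mathfrak m)$ is continuous in $\theta$. It starts at zero and cannot enter $(\ell/2,\ell]$, so it stays at most $\ell/2$. ∎

### A.3 Proof of Theorem 1

*Step 1: concentration of $F-Q$.* Let $\mathcal R$ be the set of regular clouds, with constants chosen so that it contains a uniform cloud w.o.p. Let $y$ be uniform, and put $c(x)=\mathbb E(F-Q)(x,y)$. For $x\in\mathcal R$ and $H\in[1,n]$,
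$$\mathbb P\Big(y\in\mathcal R,\ |F-Q-c(x)|>C(\log n)^CH^{1-2/d}(H/n)^{1/15}\Big)\le2e^{-H}.\tag{$*$}$$
Otherwise the event for one of the two signs has probability above $e^{-H}$. Conditioning on it gives an exchangeable law on $\mathcal R$ with entropy at most $H$, contradicting Lemma 3.

Taking $H=\log^2n$ shows that $\operatorname{Var}(F-Q\mid x)\lesssim n^{-2/15}$ on $\mathcal R$. For independent uniform $x$ and $y$, the Efron–Stein inequality for these two blocks and symmetry give $\operatorname{Var}(F-Q)\to0$. Since $\mathbb EQ=2G_t(0)$,
$$c(x)=\bar F_n-2G_t(0)+o_{\mathbb P}(1).$$

*Step 2: the target.* Let $\kappa$ be the density of $x_i-y_i^1$. Its Fourier coefficients at $k\ne0$ are $\rho_k=\rho e^{-\sigma^2\lambda_k/2}$. After a random relabeling, $(x,y^1)$ has density
$$\mathcal L(x,y)=\frac1{n!}\sum_\pi\prod_i\kappa(x_{\pi(i)}-y_i).$$
This is the kernel of the $n$th tensor power of convolution by $\kappa$, restricted to symmetric functions. Its eigenvalues are the products of $\rho_k$ over multisets of at most $n$ nonzero frequencies. Hence
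$$\log\|\mathcal L\|_2^2\le-\sum_k\log(1-e^{-\sigma^2\lambda_k})=(1+o(1))\,\zeta(1+d/2)(4\pi\sigma^2)^{-d/2}.\tag{17}$$
For the last step, expand the logarithm and use dominated convergence. The sum $\sum_ke^{-\tau\lambda_k}$ is at most $C\tau^{-d/2}$, and is asymptotic to $(4\pi\tau)^{-d/2}$ as $\tau\to0$.

By Cauchy–Schwarz, an event of probability $p$ for independent clouds has probability at most $\|\mathcal L\|_2\sqrt p$ under $\mathcal L$. Both $x$ and $y^1$ are marginally uniform, so they lie in $\mathcal R$ w.o.p. Apply $(*)$ with $H$ a large multiple of $\sigma^{-d}$. By (2),
$$F(x,y^1)=c(x)+Q(x,y^1)+o_{\mathbb P}(\sigma^{2-d}).$$

Write $Q(x,y^1)=n^{-1}\sum_{i,l}\langle G_t*\chi_i,\chi_l\rangle$, where the measures $\chi_i=\delta_{y_i^1}-\delta_{x_i}$ are independent and centered. By translation invariance, their Fourier coefficients are orthogonal, with second moments $2(1-\rho_k)$. Separating diagonal and off-diagonal terms gives
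$$\mathbb EQ(x,y^1)=2G_t(0)-2\rho\,G_{t+\sigma^2/2}(0),$$
$$\operatorname{Var}Q(x,y^1)\le C\sum_k\frac{(1-\rho_k)^2}{\lambda_k^2}+\frac{CG_t(0)^2}n .$$
The last term tends to zero, since $G_t(0)\lesssim r^{2-d}$. The sum is bounded for $d\le3$, and tends to zero if $\rho=1$. Thus
$$F(x,y^1)=\bar F_n-2\rho\,G_{t+\sigma^2/2}(0)+\text{error},\tag{18}$$
with the error stated in part 1.

*Step 3: the Gibbs mean of $Q$.* Put $\hat x_k=n^{-1/2}\sum_ie_k(x_i)$. By Hoeffding's inequality, w.o.p. $x\in\mathcal R$ and $|\hat x_k|\le\log n$ for $0<|k|\le n$. Fix such an $x$. The factor $e^{-t\lambda_k}$ makes all higher frequencies negligible below.

Let $0\le\theta\le\Theta$ and $s=2\theta$. Define
$$\zeta_k=z_k+\frac{\lambda_k\hat x_k}{\lambda_k+s},\qquad\epsilon_k=\frac{\langle\nabla^2e_k,S\rangle}{\sqrt n},\qquad\delta_k=\frac{s\,(\mathbb E_\theta|\epsilon_k|^2)^{1/2}}{\lambda_k+s}.$$
By (8),
$$\mathcal A\zeta_k=-(\lambda_k+s)\zeta_k-s\epsilon_k,\qquad\mathcal A|\zeta_k|^2=2\operatorname{Re}(\bar\zeta_k\mathcal A\zeta_k)+2\lambda_k.$$
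Equation (16) gives $|\mathbb E_\theta\zeta_k|\le\delta_k$ and
$$\Big|\mathbb E_\theta|\zeta_k|^2-\frac{\lambda_k}{\lambda_k+s}\Big|\le\delta_k(\mathbb E_\theta|\zeta_k|^2)^{1/2}.$$
This inequality implies $(\mathbb E_\theta|\zeta_k|^2)^{1/2}\le1+\delta_k$. Consequently,
$$\Big|\mathbb E_\theta|z_k|^2-\frac{\lambda_k}{\lambda_k+s}-\frac{\lambda_k^2|\hat x_k|^2}{(\lambda_k+s)^2}\Big|\le\delta_k(1+2|\hat x_k|)+\delta_k^2.$$
Parseval's identity, Lemma 4 and (9) give
$$\sum_ke^{-t\lambda_k}\lambda_k^{-2}\,\mathbb E_\theta|\epsilon_k|^2\le n^{-1}\mathbb E_\theta\|P_{t/2}S\|_2^2\lesssim nr^4.$$
Sum the errors with weights $e^{-t\lambda_k}/\lambda_k$. By Cauchy–Schwarz and $\sum_ks^2/(\lambda_k+s)^2\le C\Theta^{d/2}$, the terms linear in $\delta_k$ contribute $\tilde O(\sqrt n\,r^2\Theta^{d/4})$. The quadratic terms contribute $\tilde O(\Theta nr^4)$. Both bounds are at most $\tilde O(\Theta^{d/2-1}(\Theta t)^{1/4})$. By (2), uniformly in $\theta$,
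$$\mathbb E_\theta Q=\sum_ke^{-t\lambda_k}\Big(\frac1{\lambda_k+2\theta}+\frac{\lambda_k|\hat x_k|^2}{(\lambda_k+2\theta)^2}\Big)+o(\Theta^{d/2-1}).\tag{19}$$

*Step 4: the Gibbs mean of $F$.* By Jensen's inequality,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\theta(\mathbb E_0F-\mathbb E_\theta F).$$
This is at most $n$ for large $n$, because $\mathbb E_0F\lesssim nr^2$. By Lemma 4, we may apply Lemma 3 with
$$H=\max\{\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0),\Theta^{d/2}\}.$$
Formula (19) gives $\mathbb E_0Q-\mathbb E_\theta Q\lesssim\Theta^{d/2-1}$. Hence $H\lesssim\Theta^{d/2}+\Theta H^{1-2/d}$, which implies $H\lesssim\Theta^{d/2}$. Using this bound in Lemma 3 yields, uniformly in $\theta$,
$$\mathbb E_\theta F=c(x)+\mathbb E_\theta Q+o(\Theta^{d/2-1}).$$
Since $-\frac d{d\theta}\log\mathbb E_0e^{-\theta F}=\mathbb E_\theta F$, integration gives
$$-\frac1\Theta\log\mathbb E_0e^{-\Theta F}=c(x)+\sum_ke^{-t\lambda_k}\Big(\frac{\log(1+2\Theta/\lambda_k)}{2\Theta}+\frac{|\hat x_k|^2}{\lambda_k+2\Theta}\Big)+o(\Theta^{d/2-1}).$$

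For uniform $x$, replacing $|\hat x_k|^2$ by $1$ makes a centered error of variance at most $2\sum_k(\lambda_k+2\Theta)^{-2}\to0$. Now insert the formula for $c(x)$. The resulting summand is $-e^{-t\lambda_k}$ times
$$\frac2{\lambda_k}-\frac{\log(1+2\Theta/\lambda_k)}{2\Theta}-\frac1{\lambda_k+2\Theta}\ \in\ [0,\,3\Theta/\lambda_k^2].$$
Removing $e^{-t\lambda_k}$ therefore costs $\tilde O(\Theta t^{2-d/2})=o(\Theta^{d/2-1})$. This proves part 2 with $J(\Theta)$ replaced by
$$q(\Theta)+\frac1\Theta\int_0^\Theta q(\theta)\,d\theta,$$
where
$$q(\theta)=\sum_k\Big(\frac1{\lambda_k}-\frac1{\lambda_k+2\theta}\Big)=\int_0^\infty e^{-u}G_{u/(2\theta)}(0)\,du.$$

*Step 5: evaluating the sums.* We have $G_\tau(0)=\int_\tau^\infty\sum_ke^{-u\lambda_k}\,du$. By Poisson summation, as $\tau\to0$,
$$G_\tau(0)=\begin{cases}\frac1{4\pi}\big(\log\frac1{2\tau}+c_0\big)+o(1),&d=2,\\[2pt]\frac1{4\pi^{3/2}\sqrt\tau}+O(1),&d=3.\end{cases}\tag{20}$$
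This defines $c_0$. Since $t=o(\sigma^2)$, part 1 follows from (18).

Next use $-\int_0^\infty e^{-u}\log u\,du=\gamma$ and $\int_0^\infty e^{-u}u^{-1/2}du=\sqrt\pi$. As $\theta\to\infty$,
$$q(\theta)=\begin{cases}\frac1{4\pi}(\log\theta+\gamma+c_0)+o(1),&d=2,\\[2pt]\frac{\sqrt{2\theta}}{4\pi}+O(1),&d=3.\end{cases}$$
Substitution gives the stated $J$ and proves part 2.

*Step 6: the lower tail.* Suppose that $d=3$ or $\rho=1$. Put $H=\sigma^{-d}$ and
$$Y_j=\sigma^{d-2}\big(F(x,y^j)-\bar F_n+\Gamma(\sigma,\rho)\big).$$
Parts 1 and 2 state that, for every fixed $a>0$,
$$Y_1\to0,\qquad H^{-1}\log\mathbb E[e^{-aHY_2}\mid x]\to-\psi(a)\tag{21}$$
in probability. Tilt the conditional law of $Y_2$ by $e^{-aHY_2}$. Chernoff's bound and (21) at two values close to $a$ show that the tilted law concentrates at $\psi'(a)$. Undoing the tilt gives, for every $\epsilon>0$,
$$\mathbb P\big(|Y_2-\psi'(a)|\le\epsilon\mid x\big)\ge e^{-H(I(a)+a\epsilon+o_{\mathbb P}(1))},\qquad I(a)=\psi(a)-a\psi'(a).\tag{22}$$
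Chernoff's bound at $b_*$, together with (22) as $a\downarrow b_*$, shows that
$$-H^{-1}\log\mathbb P(Y_2\le0\mid x)\to\psi(b_*).$$
Take $\rho=1$ and choose $\sigma$ so that $\Gamma(\sigma,1)=u$. This is part 3. ∎

### A.4 Proof of Theorem 2

For finite $b$, the weights are proportional to $e^{-bHY_j}$. Given $x$, the variables $Y_2,\dots,Y_N$ are independent and identically distributed. By (21) and Markov's inequality, for every $a>0$,
$$\sum_{j\ge2}e^{-aHY_j}\le e^{H(\alpha-\psi(a)+o_{\mathbb P}(1))}.\tag{23}$$

Suppose that $\alpha<\alpha_c(b)$, and take $a=\min\{b,b_*\}$. Since $Y_1\to0$, with high probability
$$\sum_{j\ge2}e^{-aH(Y_j-Y_1)}\le e^{-cH}.$$
In particular, $Y_j>Y_1$ for all $j\ge2$. The bound therefore persists when $a$ is increased to $b$. This proves part 1.

Suppose that $b\le b_*$ and $\alpha>\psi(b)$. Then $I(b)\le\psi(b)<\alpha$. By (22) and binomial concentration, at least $e^{H(\alpha-I(b)-2b\epsilon)}$ indices $j\ge2$ satisfy $Y_j\le\psi'(b)+\epsilon$, for small $\epsilon$. Their total weight is at least
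$$w_1\,e^{H(\alpha-\psi(b)-3b\epsilon-o_{\mathbb P}(1))}.$$
This proves part 2 for $b\le b_*$.

Finally, suppose that $\alpha>\psi(b_*)=I(b_*)$. Choose $a>b_*$ with $I(a)<\alpha$. Then $\psi'(a)<0$, and by (22) some $j\ge2$ has $Y_j\le\psi'(a)/2$ with high probability. This proves part 2 for $b>b_*$, and the first claim of part 3.

Given $x$, the costs are independent and have no atoms, since they are piecewise nonconstant quadratics. The nearest pattern is thus almost surely unique. For $\beta=\infty$, the map $\Phi$ sends $\xi$ to that pattern and then fixes it. ∎

### A.5 Proof of Theorem 3

The probability of success decreases with $N$. We may therefore assume that $\log N\to\infty$ and $\log N\le\sigma^{-2}$.

The law of $(x,y^2,\dots,y^N)$ does not depend on $\sigma$ or $\rho$. We can thus apply (22) and (23) with the auxiliary parameters $\tilde\rho=1$ and $\tilde\sigma^{-2}=\log N$, for which $\alpha=1$. Inequality (23) bounds $\min_{j\ge2}Y_j$ from below by a constant. Since $I(a)=a/(2\pi)$, inequality (22) with $a=1$ bounds it from above. Hence
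$$\min_{j\ge2}F(x,y^j)=\bar F_n-\frac1{2\pi}\log\log N+O_{\mathbb P}(1).$$
By Theorem 1,
$$F(x,y^1)-\min_{j\ge2}F(x,y^j)=\frac1{2\pi}\log(\sigma^{2\rho}\log N)+O_{\mathbb P}(1).$$
Both claims follow. ∎

### A.6 Proof of Proposition 1

Let $\mathbb E$ refer to independent uniform clouds $x,y^1,\dots,y^N$. A rule $\hat\jmath$ succeeds with probability
$$\frac1N\sum_j\mathbb E\big[\mathcal L(x,y^j)\mathbf 1_{\{\hat\jmath=j\}}\big]\le\frac1N\,\mathbb E\max_j\mathcal L(x,y^j)\le\frac{\|\mathcal L\|_2}{\sqrt N}.$$
By (17), this tends to zero. ∎

### A.7 Proof of Theorem 4

All statements below hold with high probability. Put $\theta=\beta/n$, $F_j=F(x,y^j)$ and $\Lambda=\bar F_n-\Gamma(\sigma,\rho)$.

*Step 1: separation.* The noise level $\sigma'=\sigma(n\sigma^d)^{-1/(2d)}$ satisfies (2). Since costs are nonnegative, Theorem 1 gives $\bar F_n\ge\Gamma(\sigma',1)-o(\sigma'^{\,2-d})$. In both dimensions, it follows that
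$$\Lambda\ge c\,\sigma^{2-d}\log(n\sigma^d).\tag{24}$$
In particular, $F_1=(1+o(1))\Lambda$.

By (23), $\min_{j\ge2}F_j\ge\Lambda$. The tuple $(y^1,y^2,\dots,y^N)$ has the same law as $(x,y^2,\dots,y^N)$, so also $\min_{j\ge2}F(y^1,y^j)\ge\Lambda$. On the ball
$$\mathcal B=\{z:F(z,y^1)\le\Lambda/25\},$$
the triangle inequality gives $F(z,y^j)-F(z,y^1)\ge\Lambda/2$ for $j\ge2$. This ball contains the one in part 2. For $b=\infty$, the theorem follows with $X_1^*=X_1$. From now on, let $b<\infty$.

*Step 2: the first update.* We have $0\le\theta(F_j-F_1)\le\log(1/w_j)$, so
$$\sum_jw_j(F_j-F_1)\le\theta^{-1}\log N.$$
Pair each updated particle with its original partner in $y^1$. By (1) and Cauchy–Schwarz,
$$\sqrt{F(\Phi(x),y^1)}\le\sum_{j\ge2}w_j\big(\sqrt{F_j}+\sqrt{F_1}\big)\le2(1-w_1)\sqrt{F_1}+\sqrt{(1-w_1)\,\theta^{-1}\log N}.$$
By (24), $\theta^{-1}\log N=o(F_1)$. Theorem 2 now gives part 1, and $\Phi(x)\in\mathcal B$.

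*Step 3: the second update.* On $\mathcal B$, we have $1-w_1\le\varepsilon:=Ne^{-\theta\Lambda/2}$. The quantity $\sigma^{-d}\log(n\sigma^d)$ grows faster than both $\sigma^{-d}$ and $\log n$. By (24), $\varepsilon$ is thus smaller than every fixed negative power of $nN$. Since $|v_i^j-v_i^1|\le\sqrt d$, the map $\Phi$ sends $\mathcal B$, up to relabeling, into
$$\mathcal U=\{z:\max_i|z_i-y_i^1|\le2\varepsilon\}\subset\mathcal B.$$
The points of $y^1$ are at least $n^{-2}$ apart. On $\mathcal U$, the optimal matching to $y^1$ is therefore the identity, and $\Phi(\mathcal U)\subset\mathcal U$.

*Step 4: the matchings are constant on $\mathcal U$.* Condition on $y^1$ and fix $j\ge2$. A *lifted matching* assigns to each $y_i^j\in[0,1)^d$ a lift to $\mathbb R^d$ of its partner in $y^1$. Only edges of length at most one matter.

Suppose that two such matchings have costs within $\delta$ of the optimum. They assign different lifts $p\ne p'$ to some $y_i^j$. The best costs subject to these two choices are
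$$|y_i^j-p|^2+c_p\qquad\text{and}\qquad|y_i^j-p'|^2+c_{p'},$$
where $c_p$ and $c_{p'}$ do not depend on $y_i^j$. Their difference is affine in $y_i^j$, with gradient of norm at least $2n^{-2}$. It lies in $[-\delta,\delta]$ with probability at most $Cn^2\delta$.

Take $\delta=1/(Nn^6)$ and a union bound over $j,i,p,p'$. Every optimal lifted matching then beats all its competitors by at least $\delta$. Moving within $\mathcal U$ changes the relevant costs by at most $Cn\varepsilon=o(\delta)$. The optimal lifted matchings are thus constant on $\mathcal U$.

*Step 5: contraction.* Identify $\mathcal U$ with a closed convex subset of $\mathbb R^{dn}$. By Step 4, there are fixed vectors $\tilde y^j\in\mathbb R^{dn}$ such that, on $\mathcal U$,
$$\Phi(z)=\sum_jw_j(z)\,\tilde y^j,\qquad w_j(z)\propto e^{-\theta|z-\tilde y^j|^2}.$$
The Jacobian of $\Phi$ is $2\theta\operatorname{Cov}_w(\tilde y)$. Its norm is at most $2\theta dn\varepsilon\le1/2$. Banach's theorem gives a unique fixed point $X_1^*$ in $\mathcal U$, and this point attracts all of $\mathcal B$. Finally, $\Phi^2(x)\in\mathcal U$ up to relabeling, and $\mathcal U$ has Euclidean diameter $4\varepsilon\sqrt n$. Parts 2 and 3 follow. ∎
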